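# THE CRITICAL BREAKDOWN RADIUS FOR CAUSAL CONCLUSIONS DRAWN FROM A NOISY EXPERT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adjustment set read from a partially identified causal graph depends on edge orientations supplied by an expert. Its breakdown radius is the number of these that must be wrong before it fails. An expert with a constant error rate will typically exceed that budget and contradict herself. We ask how large the radius must be for the conclusion to be certifiable all the same, when each answer is wrong independently with probability $p<1/2$. On trees and complete graphs a logarithmic radius suffices. We prove that on general graphs with $n$ variables the critical radius is polynomial. Its exponent is asymptotic to $1/\log_2(1/p)$ for accurate experts, never exceeds $1/2$, and tends to $1/2$ as the expert approaches chance. With cliques of bounded size $\omega$ the critical radius is $\Theta(\log^{\omega-1}n)$. One polynomial-time decoder attains all the upper bounds, and the lower bounds hold for every procedure. By contrast, minimum repair, the posterior under a uniform prior and filtering for consistency can all fail at a radius linear in $n$, for every $p>0$.

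## 1 INTRODUCTION

Observational data determine a causal graph only up to a Markov equivalence class, summarised by a *completed partially directed acyclic graph* (CPDAG). To estimate an effect, an analyst asks a person or a language model to direct the remaining edges, propagates the answers with the rules of Meek (1995), and selects an adjustment set. Anonymous (2026) attached a *breakdown radius* $r_{\rm val}$ to that set, which stays valid as long as fewer than $r_{\rm val}$ of the analyst's orientations are wrong.

That guarantee is for a fixed number of errors, whereas an expert has an error rate. On a large graph her mistakes outnumber the radius, and usually no graph in the class agrees with all her answers. The hope behind the radius is that a large value still gives protection. Anonymous (2026) tested this by simulation, finding a positive rank correlation between the radius and survival under random flips in most settings, after setting aside the 84% of draws that were contradictory. This leaves open whether any radius guarantees that a conclusion can be recovered from such answers, and by what method.

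We answer both questions. In the two simplest classes, trees and complete graphs, a radius of order $\log n$ is enough. In general it is far from enough, because the orientations that protect a conclusion can be hidden among many others that look the same. We show that this hiding has a limit, and that a single structure, a binary tree, governs both the limit and the examples that approach it.

**Contributions.**

- We define the critical radius above which every true conclusion can be certified. We determine its exponent at both ends of the noise range, and its exact order for bounded clique size (Section 4).
- We give a polynomial-time decoder for contradictory answers with a finite-sample error guarantee. For any fixed $p<1/2$, a radius of order $\sqrt n\log^3 n$ suffices on every CPDAG, even when $\Theta(n^2)$ answers are wrong (Section 5).
- We construct conclusions of polynomial radius for which all the answers together are worth essentially no more than one. We also show that three standard treatments of fallible knowledge fail at linear radius (Section 6).

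Section 7 treats an analyst who commits to her knowledge before hearing the expert. There the radius is, up to absolute constants, the effective number of independent checks of her conclusion.

## 2 RELATED WORK

**Fallible background knowledge.** The radius and the survival experiment are due to Anonymous (2026), the starting point of this work. Our noise model is the $\varepsilon$-expert of Long et al. (2023). They seek a small subclass that contains the true graph with high probability, using the posterior under a uniform prior. Theorem 4 shows that this posterior gives no guarantee for a fixed true graph, and Corollary 1 supplies one. Mohsin et al. (2026) calibrate an error budget on exchangeable tasks. Harviainen et al. (2026) study errors in independence queries.

**Sorting with persistent errors.** On a complete graph our problem is noisy sorting. Braverman & Mossel (2008) proved that maximum likelihood misplaces every item by $O(\log n)$ positions, and Geissmann et al. (2017) proved this order optimal. Our results show that neither the logarithm nor the success of maximum likelihood extends to general equivalence classes. One step of our decoder adapts the shrinking windows of Geissmann et al. (2017) and Mao et al. (2018). It obtains fresh samples by the cloning device of Brennan et al. (2019).

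**Detection of hidden structure.** Arias-Castro et al. (2008) study the detection of a path hidden in a tree, which corresponds to our case $\omega=2$. We use the second-moment method familiar from that literature, and the Cartesian trees of Vuillemin (1980). That ancestors are linearly ordered in a graph without v-structures is known; see Choo & Shiragur (2023).

## 3 PRELIMINARIES

Let $\widehat{\mathcal C}$ be a CPDAG on $n\ge2$ variables and $[\widehat{\mathcal C}]$ its class of directed acyclic graphs (DAGs). Its undirected components are chordal. The members of $[\widehat{\mathcal C}]$ arise by orienting each component, independently of the others, without cycles or v-structures (Andersson et al., 1997). Let $\omega$ be the largest clique size in a component. An *arc* is an orientation of an undirected edge. It is *true* if it belongs to the data-generating DAG $D^*$.

**Knowledge states and the radius.** A *knowledge state* $G$ is obtained by adding a consistent set of arcs to $\widehat{\mathcal C}$ and closing under Meek's rules. We write $\mathcal K_G$ for its arcs and $[G]$ for the DAGs of the class that contain them. If an adjustment set $Z$ is valid throughout $[G_0]$, its breakdown radius is (Anonymous, 2026, Corollary 1(c))

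$$r_{\rm val}(G_0)=\min\{|\mathcal K_{G_0}\setminus\mathcal K_D| : D\in[\widehat{\mathcal C}],\ Z\text{ is invalid in }D\}.\tag{1}$$

**The expert.** The expert orients every undirected edge once. Each answer is wrong with known probability $p\in(0,1/2)$, independently of the others. Put

$$\gamma=1-2p,\qquad \lambda=\frac p{1-p},\qquad \kappa=\gamma\log_2(1/\lambda).$$

Here $\kappa$ is the Kullback–Leibler divergence, in bits, between the two possible laws of one answer.

**Standing assumptions.** There are no hidden confounders, and $D^*\in[\widehat{\mathcal C}]$. The DAG $D^*$ is fixed and arbitrary.

## 4 THE GEOMETRY OF CONCLUSIONS AND THE CRITICAL RADIUS

**A running example.** Let $D^*$ consist of $A\to B\to C\to X\to Y$ and $B\to X$. Its CPDAG is undirected. The empty set is valid for $(X,Y)$ exactly when $X\to Y$. Reversing that arc forces the reversal of $B\to X$, $C\to X$ and $A\to B$, so the radius is 4.

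**Definition 1 (Conclusions and margins).** A *conclusion* is a statement $D^*\in[\Phi]$, for a knowledge state $\Phi$. The *margin* of an arc $e\in\mathcal K_{G_0}$ is

$$r_e(G_0)=\min\{|\mathcal K_{G_0}\setminus\mathcal K_D| : D\in[\widehat{\mathcal C}],\ e\notin\mathcal K_D\}.$$

If $\mathcal K_\Phi\subseteq\mathcal K_{G_0}$, the *radius* of the conclusion at $G_0$ is $\min_{e\in\mathcal K_\Phi}r_e(G_0)$. We write $r^*$ for its radius at $D^*$.

**Lemma 1 (Validity is a conclusion).** *Let $X,Y$ be disjoint sets of variables, and let $Z$ be a valid adjustment set for $(X,Y)$ in some $D\in[\widehat{\mathcal C}]$. The DAGs of the class in which $Z$ is valid form a set $[\Phi]$, and $\Phi$ can be computed from $D$ in polynomial time. The radius of this conclusion is (1).*

No correct knowledge state has a radius above $r^*$. Our guarantees are stated in terms of $r^*$, so they apply whenever some correct state has a large radius.

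**Definition 2 (Critical radius).** For given $p$ and $\delta$, let $R^*(n)$ be the least $R$ with the following property. For every CPDAG on at most $n$ variables and every conclusion, some test of the answers

1. passes with probability at most $\delta$ whenever the conclusion is false, and
2. passes with probability at least $1-\delta$ whenever it is true with $r^*>R$.

Define $R^*_\omega(n)$ in the same way for CPDAGs whose undirected cliques have at most $\omega$ vertices.

Let $\beta=2+20\gamma$ if $\gamma\le1/10$, and $\beta=3+\log_2(1/p)$ otherwise.

**Theorem 1 (The critical radius).** *Fix $0<\delta<p<1/2$. As $n\to\infty$,*

$$\Omega\big(n^{1/\beta}\big)\ \le\ R^*(n)\ \le\ n^{1/\max\{2,\kappa\}}(\log n)^{O(1)},$$

*and for each fixed $\omega\ge2$,*

$$R^*_\omega(n)=\Theta\big(\log^{\omega-1}n\big).$$

*The upper bounds are attained in polynomial time. The lower bounds hold already for the validity of an adjustment set with one treatment and one outcome.*

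*Remark 1 (Reading the exponents).* As $p\to0$, both exponents are $(1+o(1))/\log_2(1/p)$. As $p\to1/2$, both tend to $1/2$. Their reciprocals differ by at most an absolute constant for all $p$. The condition $\delta<p$ asks for more reliability than a single answer provides.

## 5 CERTIFICATION BY WITNESSES

Graph terms from here on refer to an undirected component $H$. An arc $a\to x$ *points at* $v$ if $H$ has an induced path $a,x,\dots,v$, where $x=v$ is allowed. This can be decided by a graph search after deleting $a$ and its other neighbours.

For $e=(u\to v)$, let $A_e$ be the set of vertices at which the opposite arc $v\to u$ points. A *witness* of $e$ is an arc that starts in $A_e$ and points at $v$. In particular, $e$ is its own witness.

**Proposition 1 (Witnesses and triangles).** *A DAG of the class that contains $v\to u$ contains no witness of $e=(u\to v)$. For every knowledge state $G_0$ containing $e$,*

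$$r_e(G_0)=\#\{\text{witnesses of }e\text{ in }\mathcal K_{G_0}\}+\#\{w:\ u\to w,\ w\to v\in\mathcal K_{G_0}\}.\tag{2}$$

So one true witness proves $e$. The difficulty is that we do not know which witnesses to examine, and the true ones may be a vanishing fraction of them all.

**Probe lists.** Let $\Gamma_e$ be the directed graph of witnesses with both endpoints in $A_e$. The reverses of all witnesses lie in any DAG containing $v\to u$. Hence witnesses occupy distinct edges, and $\Gamma_e$ is acyclic.

Fix $a\in A_e$. For each $x\ne a$ reachable from $a$ in $\Gamma_e$, take the last arc $a'\to x$ of a path from $a$, and an induced path $a',x,z,\dots,v$. The witness $x\to z$ is the *probe* of $x$. The *list of $a$* consists of these vertices $x$, with their probes, in a topological order of $\Gamma_e$. It does not depend on the answers. In the running example, with $e=(X\to Y)$, the list of $A$ has probes $B\to X$ and $X\to Y$.

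**The algorithm.** For $\delta\in(0,1/2)$ set

$$\Lambda=\ln\frac{2n^2}\delta,\quad T=\lceil\log_2n\rceil+1,\quad L=\Big\lceil\frac{128\,T^2\Lambda}{\gamma^2}\Big\rceil,\quad \ell_0=\Big\lceil\frac{8\Lambda}{\gamma^2}\Big\rceil,\quad \tau=\Big\lceil\frac{\ln(2n/\delta)}{\ln(1/\lambda)}\Big\rceil.$$

The decoder converts the answers into $T$ independent, noisier copies. In a copy, let $\xi_f=1$ if the answer agrees with the arc $f$ and $\xi_f=-1$ otherwise. The conversion makes $\mathbb E\xi_f=\gamma/T$ for true $f$.

The decoder also keeps a set $F$ of settled arcs. To *estimate* the number of true arcs in a set, it counts arcs on settled edges as $F$ dictates, and adds $\frac12+\frac{T}{2\gamma}\xi_f$ for each other arc $f$. The *rank* of a vertex in a clique is the number of true arcs entering it from that clique.

> **Algorithm 1** Decoding a noisy expert
>
> 1. **Copy.** Generate the $T$ copies (Appendix B.1). Set $F=\emptyset$ and $w=n$.
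> 2. **Sort.** While $w>L$: use a fresh copy to estimate all ranks in all maximal cliques; settle an unsettled edge as $x\to y$ if, in some maximal clique, the estimated rank of $y$ exceeds that of $x$ by more than $w/4$; halve $w$. Afterwards, accept every arc that has a witness in $F$.
> 3. **Count.** Use a fresh copy to estimate the number of true witnesses of each arc. Accept the arc if the estimate exceeds $L\sqrt n$.
> 4. **Walk.** For each arc $e$ and each $a\in A_e$, read the original answers along the probes of the list of $a$. Accept $e$ if agreements ever outnumber disagreements by $\tau$.

**Theorem 2 (Decoding).** *Algorithm 1 runs in polynomial time. For every $D^*\in[\widehat{\mathcal C}]$:*

*(a) each false arc is accepted with probability at most $\delta$;*

*(b) with probability at least $1-\delta$, every true arc $e$ with $r_e(D^*)>R$ is accepted, where*

$$R=\min\Big\{3L\sqrt n,\ \ 2^{12}L^5(n/\delta)^{1/\kappa},\ \ 3\omega^3\ell_0^{\,\omega-1}\Big\}.$$

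The main step arranges the tails of the true witnesses in binary trees, so that a vertex's depth is a lower bound on the length of a list of true probes. A binary tree with many vertices is deep. A large margin therefore forces a list long enough to stand out from the noise.

**Corollary 1 (A confidence state).** *Run Algorithm 1 with $\delta/n^2$ in place of $\delta$, and let $R$ be the corresponding threshold. With probability at least $1-\delta$, the accepted arcs are consistent and their Meek closure $\widehat G$ has two properties. First, $D^*\in[\widehat G]$. Second, for all queries at once, every adjustment set that is valid in $D^*$ with $r^*>R$ is valid in $\widehat G$.*

## 6 A LARGE RADIUS CAN CARRY ALMOST NO EVIDENCE

### 6.1 A lower bound for every procedure

**Theorem 3 (Hidden margins).** *Fix $p$ and $\varepsilon>0$. There is a constant $C$ such that, for every $k\ge1$, some CPDAG on at most $C2^{\beta k}$ variables has the following properties. An edge $X-Y$ is the only path between $X$ and $Y$. The class contains a family $\mathcal F_X$ of DAGs in which $X\to Y$ has margin $2^k$, and a family $\mathcal F_Y$ in which $Y\to X$ has margin $2^k$. Every rule for guessing the direction of $X-Y$ errs with probability at least $p-\varepsilon$ on some member of $\mathcal F_X\cup\mathcal F_Y$.*

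*For each $\omega\ge2$, the same holds with cliques of size at most $\omega$ and margin $\sum_{i<\omega}\binom ki$.*

In $\mathcal F_X$ the unadjusted association is causal, and in $\mathcal F_Y$ the effect of $X$ on $Y$ is zero. Both conclusions have polynomial radius. Yet no rule does appreciably better than believing the one answer on $X-Y$.

### 6.2 Repair, posterior and survival

A *minimum repair* is a DAG of the class that contradicts the fewest answers, or equivalently a maximum likelihood estimate. The *posterior* is taken under the uniform prior on $[\widehat{\mathcal C}]$. *Survival* is the probability that $Z$ is valid in the graph formed by the answers, given that they are consistent. This is the measure of Anonymous (2026) for complete knowledge and independent flips at rate $p$.

**Theorem 4 (Failure at linear radius).** *For every $p\in(0,1/2)$ there is $c>0$ such that, for arbitrarily large $n$, there are a CPDAG with $\omega=3$ and maximum degree $O(p^{-7})$, a DAG $D^*$, and a valid adjustment set $Z$ with $r^*\ge cn$, for which:*

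*(a) with probability at least $1-\exp(-cn)$, $Z$ is invalid in every minimum repair;*

*(b) whatever the answers, the posterior probability that $Z$ is valid is at most $\exp(-cn)$;*

*(c) survival is at most $\exp(-cn)$.*

Algorithm 1 certifies $Z$ on these instances, since it needs only a radius of order $\log^2n$ there. The radius does control survival when errors are rare relative to the degree.

**Proposition 2 (Survival at low noise).** *If the undirected components have maximum degree $\Delta$ and $6\Delta\lambda\le1/2$, survival is at least $1-n^2(6\Delta\lambda)^{r^*}$.*

## 7 FROM DISCOVERY TO CONFIRMATION: THE RADIUS AS AN ERROR EXPONENT

The polynomial in Theorem 1 is the cost of searching for the witnesses. It disappears if the analyst states $G_0$ first and the expert then checks the edges it orients.

**Theorem 5 (Confirmation).** *Fix $G_0$ before seeing the answers, and let $\Phi$ be a conclusion of finite radius $r$ at $G_0$. Consider tests that use only the answers on the edges of $\mathcal K_{G_0}$.*

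*(a) A polynomial-time test passes with probability at most $2^{-\kappa r/8}$ if the conclusion is false, and fails with probability at most $|\mathcal K_\Phi|\,2^{-\kappa r/8}$ if $D^*\in[G_0]$.*

*(b) For every test, the worst-case probabilities of these two errors sum to at least $2^{-\kappa r-1}$.*

Both parts hold for every CPDAG and every knowledge state. They also give a reason to count entailed orientations in the radius, as Anonymous (2026) do: each is a separate prediction that a second expert can check.

## 8 LIMITATIONS AND CONCLUSION

**Limitations.** *Exponent.* We do not determine the exact exponent at a fixed $p$. *Constants.* The logarithmic factors are not optimised, and the bounds of Theorem 2 say nothing on small benchmark networks. *Noise.* Errors are independent, and steps 2 and 3 use the exact value of $p$. Step 4 alone gives the bound for fixed $\omega$, and by monotonicity it needs only error probabilities of at most $p$. Correlated errors, such as a misplaced tier, are not covered. *Discovery error.* The CPDAG is taken as correct.

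**Conclusion.** A large enough breakdown radius makes a causal conclusion recoverable from any expert of this kind who beats chance. The radius needed is polylogarithmic for bounded cliques and polynomial in general, and it is never much more than $\sqrt n$. Obtaining this protection takes a suitable decoder, since repair, averaging and filtering can each lose it entirely.

## REPRODUCIBILITY STATEMENT

No claim relies on computation. The structural results are proved in Appendix A, Theorem 2 and Corollary 1 in Appendix B, Theorems 3 and 1 in Appendix C, and the remaining results in Appendices D and E.

## REFERENCES

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2), 1997.

Anonymous. A diagnostic radius for knowledge-induced causal effect estimation. *arXiv:2612.29594*, 2026.

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4), 2008.

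D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18, 2013.

C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 42(1), 2013.

M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, 2008.

M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. In *COLT*, 2019.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, 1995.

D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. In *AISTATS*, 2023.

B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna. Sorting with recurrent comparison errors. *arXiv:1709.07249*, 2017.

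F. R. Guo and E. Perković. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. *arXiv:2603.09563*, 2026.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1), 1980.

M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

S. Long, A. Piché, V. Zantedeschi, T. Schuster, and A. Drouin. Causal discovery with language models as imperfect experts. *arXiv:2307.02390*, 2023.

C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

M. A. Mohsin, S. Bin Ather, V. Six, L. Da Costa, T. Salvatori, and B. Schölkopf. When should semantic priors enter partially-identified causal discovery? *arXiv:2611.14736*, 2026.

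E. Perković, J. Textor, M. Kalisch, and M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18(220), 2018.

J. Vuillemin. A unifying look at data structures. *Communications of the ACM*, 23(4), 1980.

## A STRUCTURAL RESULTS AND PROOFS

*Proof of Lemma 1.* Theorem 3 of Guo & Perković (2021) partitions $[\widehat{\mathcal C}]$ into sets $[G_1],\dots,[G_q]$ for knowledge states $G_i$. Two DAGs lie in the same part exactly when they define the same map from observational densities to $f(y\mid do(x))$. A set $Z$ is valid in a DAG exactly when that map equals the adjustment formula for $Z$ (Perković et al., 2018). All DAGs of the class have the same observational densities, so $Z$ is valid on exactly one part $[\Phi]$.

Their recursion orients one edge per step, in polynomial time. Following the branch that contains $D$ therefore finds $\Phi$. A DAG lies outside $[\Phi]$ exactly when it omits an arc of $\mathcal K_\Phi$, which gives (1). ∎

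Now let $D$ orient a component $H$ without cycles or v-structures. Parents and ancestors are taken within $H$. Parent sets are cliques, and induced paths have no colliders. So if the first edge of an induced path is directed forward, the whole path is. An arc $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$. Reversing a covered arc preserves the equivalence class (Chickering, 1995).

**Lemma 2 (The line of ancestors).** *List the ancestors of $v$ in topological order as $x_1,\dots,x_t=v$.*

*(a) Each $i<t$ has an* end *$b_i>i$ such that $D$ contains $x_i\to x_j$ exactly when $i<j\le b_i$.*

*(b) Let $b_i<t$. An arc $x_i\to x$, whether or not it lies in $D$, points at $v$ if and only if $x=x_j$ for some $j$ with*

$$j\le b_i<b_j.\tag{3}$$

*In that case $D$ contains $x\to z$ for every induced path $x_i,x,z,\dots,v$.*

*Proof.* (a) Use downward induction on $i$. The vertex $x_i$ has a child $x_j$ among the ancestors. If $j>i+1$, then $x_{j-1}\to x_j$ by induction. The parents $x_i$ and $x_{j-1}$ of $x_j$ are then adjacent, so $x_i\to x_{j-1}$. Hence these children form an interval starting at $i+1$.

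(b) If (3) holds, $x_j$ is adjacent to $x_i$ and to $x_{b_i+1}$ by (a). No vertex of the path $x_{b_i+1},\dots,x_t$ is adjacent to $x_i$. A shortest path from $x_j$ to $v$ through these vertices, preceded by $x_i$, is induced.

Conversely, take an induced path from $x_i$ to $v$. It has no collider, so all its vertices are ancestors of $v$. Let $x_j$ be its last vertex with index at most $b_i$. The next vertex has index above $b_i$, so it is a child of $x_j$ and (3) holds. Thus $x_j$ is adjacent to $x_i$, and must be the second vertex of the path. ∎

Suppose $D$ contains $e=(u\to v)$. Write $S=\{i:x_i\in A_e\}$ and $Q=\mathrm{pa}(v)\cup\{v\}$, and identify ancestors with their indices. The set $A_e$ is the component of $u$ after deleting $v$ and its other neighbours. Consequently $u$ is the only member of $S$ with end $t$, and

$$\text{every ancestor of }v\text{ adjacent to a member of }S\text{ lies in }S\cup Q.\tag{4}$$

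*Proof of Proposition 1.* In a DAG containing $v\to u$, every $a\in A_e$ is a descendant of $v$. A witness starting at $a$ would make $a$ an ancestor of $v$, so none is present. Such a DAG also omits an arc of every path $u\to w\to v$. These paths share no arcs. They contain no witness, because $u\to w$ does not point at $v$ and $w\notin A_e$. This proves "$\ge$" in (2).

For "$\le$", start from any $D\in[G_0]$. Suppose $|S|>1$. Let $b<t$ be the least end in $S$, and let $k\in S$ be the largest index with that end. By (4), $x_{k+1}$ lies in $S$ or is a parent of $v$. In both cases $b_{k+1}>b$, so $x_k\to x_{k+1}$ is a witness by Lemma 2. It is also covered. Indeed, by Lemma 2(a) it could fail to be covered only if some $x_h$ had end $k$. That vertex would lie in $S$ by (4), with an end below $b$.

Reverse this arc and repeat. Each step removes a witness from $D$ and adds none, so we reach a DAG that contains $e$ and has $S=\{u\}$. Write $u=x_i$. By (4), the parents of $u$ and the vertices $x_{i+1},\dots,x_{t-1}$ all have end $t$. Hence $B=\{x_i,\dots,x_t\}$ is a clique whose members have the same parents outside $B$. Covered reversals can therefore put $B$ in any order.

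Let $B_2$ consist of $u$ and the vertices $w\in B\setminus\{v\}$ with $u\to w\in\mathcal K_{G_0}$, and let $B_1=B\setminus B_2$. Move $B_1$ before $B_2$, keeping the order within each. This reverses $e$. Suppose it reverses an arc $w\to w'$ of $\mathcal K_{G_0}$, with $w\in B_2$ and $w'\in B_1$. Then $u\to w'\in\mathcal K_{G_0}$, either because $w=u$ or by Meek's acyclicity rule. Hence $w'=v$. The only arcs of $\mathcal K_{G_0}$ that we have reversed are thus witnesses and one arc from each triangle counted in (2). ∎

## B THE DECODER IN FULL

### B.1 Copying, sorting and counting

Encode the answer on an edge as a sign $\xi$. Let $\mu_\pm$ be the law of $T$ independent signs of mean $\pm\gamma/T$. Given $\xi$, draw $z\in\{\pm1\}^T$ with probability

$$\big((1-p)\mu_\xi(z)-p\,\mu_{-\xi}(z)\big)/\gamma.$$

These numbers sum to one. They are nonnegative because $\big(\frac{1+\gamma/T}{1-\gamma/T}\big)^T\le\frac{1+\gamma}{1-\gamma}=\frac{1-p}p$, by convexity of $\operatorname{artanh}$ on $[0,1)$. Averaging over $\xi$ shows that $z$ has law $\mu_+$ or $\mu_-$ according to the true sign. Doing this independently on every edge gives $T$ independent copies. There are $2^T\le4n$ outcomes per edge, and a chordal graph has at most $n$ maximal cliques, so the algorithm runs in polynomial time.

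Condition on the earlier rounds. By Hoeffding's inequality, the part of an estimate that comes from $k$ unsettled edges is off by more than $\sqrt{kL/128}$ with probability at most $2\exp(-2\Lambda)$. There are at most $Tn^2\le n^3$ estimates. So the event $\mathcal E$ that all of them meet this bound has probability at least $1-\delta/2$.

The *span* of a true arc $x\to y$ is one plus the number of true paths $x\to x'\to y$. Parent sets are cliques, so the true arcs entering a vertex have spans $1,2,3,\dots$, each occurring once. In any clique containing $x$ and $y$, their rank difference is at most the span. Equality holds in a clique containing $\mathrm{pa}(y)\cup\{y\}$.

**Lemma 3.** *On $\mathcal E$, step 2 settles only true arcs and settles every true arc of span above $L$. Each estimate in step 3 is off by at most $L\sqrt n$.*

*Proof.* We show that $F$ always consists of true arcs and contains those of span above $w$. This is vacuous for $w=n$. If it holds for $w>L$, each vertex has at most $2w$ unsettled edges in any clique. Rank estimates are then off by at most $\sqrt{2wL/128}\le w/8$. Hence no false arc is settled, and every true arc of span above $w/2$ is. At the end at most $nL$ edges are unsettled, which gives the last claim. ∎

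*Proof of Theorem 2(a).* If $e$ is false, all its witnesses are false. On $\mathcal E$, steps 2 and 3 therefore do not accept it. Each walk in step 4 moves up with probability $p$, so by the gambler's ruin formula it reaches $\tau$ with probability at most $\lambda^\tau\le\delta/(2n)$. There are at most $n$ walks for $e$. ∎

### B.2 Large margins force long lists

Fix a true arc $e=(u\to v)$, write $r_e=r_e(D^*)$, and use the notation of Appendix A with $D=D^*$. By Lemma 2, the arcs of $\Gamma_e$ leaving $i\in S$ go exactly to those $j\in S$ that satisfy (3).

**Lemma 4 (Lists of ancestors).** *If $a\in S$, every vertex on its list lies in $S$ and has a true probe. The list is in nondecreasing order of ends, all of which exceed $b_a$.*

*Proof.* Apply Lemma 2(b) along paths of $\Gamma_e$. This gives the first claim and shows that ends increase along such paths. Let $x,y$ be on the list with $b_x<b_y$. On a path from $a$ to $y$, let $j$ be the first vertex with $b_j>b_x$. Its predecessor has end at most $b_x$, so $j\le b_x<b_j$. Thus $x\to j$ is an arc of $\Gamma_e$. Hence $y$ is reachable from $x$ and comes later in the list. ∎

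**Lemma 5 (Short spans).** *Suppose every true witness of $e$ has span at most $s$. Then at most $s$ members of $S$ share an end, each member of $S$ has at most $s$ children in $Q$, and $r_e\le3s|S|$.*

*Proof.* At most $s$ true witnesses enter any vertex. Each member of $S$ with end $b<t$ sends a true witness to $x_b$, and only $u$ has end $t$. This gives the first claim.

Consider the arc from a member of $S$ to its last child in the clique $Q$. It is a witness, because it is $e$ or satisfies (3). Its span is at least the number of those children, which gives the second claim.

Every true witness joins two ancestors of $v$, so it goes from $S$ to $S\cup Q$. There are thus at most $2s|S|$ of them. Fewer than $s$ triangles are counted in (2), since $e$ has span at most $s$. ∎

For an interval of indices $P\subseteq S$, the *Cartesian tree* of $P$ has as its root the leftmost index with the greatest end. Its two subtrees are the Cartesian trees of the parts of $P$ on either side of the root. Call $j\in P$ a *leader* if no smaller index in $P$ has the same end.

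**Lemma 6 (Depth gives length).** *Every vertex above a leader $j$ in the Cartesian tree is on the list of $j$.*

*Proof.* Let $i$ be above $j$. If $i<j$, then $b_i\ge b_j$, and equality is excluded because $j$ is a leader. So $i\le b_j<b_i$, and $j\to i$ is an arc of $\Gamma_e$.

If $i>j$, then $b_k<b_i$ for all $k\in[j,i)$. Start at $k=j$. While $b_k<i$, move from $k$ to $b_k$. This index lies in $P$, and the move is an arc of $\Gamma_e$ by (3). Eventually $i\le b_k<b_i$, and $k\to i$ is an arc of $\Gamma_e$. ∎

A *run* is a maximal interval in $S$. By (4), the index just after a run belongs to $Q$.

**Lemma 7 (Bounded cliques).** *If every $a\in S$ has a list shorter than $\ell$, then $r_e\le3\omega^3\ell^{\omega-1}$.*

*Proof.* Spans are at most $\omega$, and there are at most $|Q|\le\omega$ runs. In the Cartesian tree of a run, each leader $j$ has depth below $\ell$ by Lemma 6. Any $i<j$ above it has $b_i\ge b_j\ge j+1$, so $x_i$ and $x_j$ are both parents of $x_{j+1}$. The path from the root to $j$ therefore turns right at most $\omega-2$ times. The number of leaders in the run is at most

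$$\sum_{d<\ell}\ \sum_{i\le\omega-2}\binom di=\sum_{i=1}^{\omega-1}\binom\ell i\le\ell^{\omega-1}.$$

Lemma 5 with $s=\omega$ gives $|S|\le\omega^2\ell^{\omega-1}$, and then the claim. ∎

**Lemma 8 (Many disjoint lists).** *Suppose every true witness has span at most $L$, and every $a\in S$ has a list shorter than $L$. Let $1\le\ell\le L$ and $r_e>15L^52^\ell$. Then there are $L$ members of $S$ whose lists have length at least $\ell$ and whose sets of first $\ell$ vertices are pairwise disjoint.*

*Proof.* We first show that there are at most $L^2$ runs. Let $i_0=\min S$, and take an induced path $x_{i_0},\dots,u,v$. Without $v$ it is a path of $\Gamma_e$, so it has at most $L$ vertices, all in $S$. By (3), their ranges $(i,b_i]$ cover $(i_0,t]$. Each range contains at most $L$ members of $Q$ by Lemma 5, which proves the bound.

Take a maximal family of lists as in the statement, and suppose it has fewer than $L$ members. Let $U$ be the union of their sets of first $\ell$ vertices, so that $|U|<L^2$. Delete from $S$ every index that is the end of a vertex of $U$. At most $2L^2$ intervals remain. Let $P$ be one of them.

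Fewer than $2L$ members of $P$ have their end outside $P$. To see this, take such a member $a$ with the least end. At most $L$ share that end, and the others are on the list of $a$ by (3). Deleting these members splits $P$ into at most $2L$ intervals $P'$, all of whose members have ends in $P$.

Suppose some $P'$ has at least $L2^\ell$ members. By Lemma 5 it has at least $2^\ell$ leaders. A binary tree has fewer than $2^\ell$ vertices of depth below $\ell$. By Lemma 6, some $a\in P'$ therefore has $\ell$ members of $P'$ on its list. Their ends and $b_a$ lie in the interval $P$. By Lemma 4, so do the ends of the first $\ell$ vertices of that list. No vertex of $U$ has its end in $P$, so this list can be added to the family, contradicting maximality.

Hence $|P|\le2L^22^\ell$, and $|S|\le L^2+4L^42^\ell\le5L^42^\ell$. Lemma 5 gives $r_e\le15L^52^\ell$, a contradiction. ∎

### B.3 Completing the proof

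*Proof of Theorem 2(b).* Let $e$ be true with $r_e>R$. We show that either $e$ is accepted on $\mathcal E$, or step 4 misses it with probability at most $\exp(-\Lambda)=\delta/(2n^2)$. The case distinction depends only on $D^*$, so a union bound then finishes the proof.

Suppose some $a\in S$ has a list of length at least $\ell_0$. Its probes are true. Since $\ln(1/\lambda)\ge2\gamma$, we have $\tau\le\Lambda/(2\gamma)+1\le\gamma\ell_0/2$. By Hoeffding's inequality, the walk is below $\tau$ after $\ell_0$ steps with probability at most $\exp(-\gamma^2\ell_0/8)\le\exp(-\Lambda)$. We may therefore assume that all these lists are shorter than $\ell_0\le L$. Lemma 7 then gives $r_e\le3\omega^3\ell_0^{\omega-1}$.

If some true witness has span above $L$, step 2 accepts $e$ on $\mathcal E$. Assume there is none. If $r_e>3L\sqrt n$, then by (2) more than $2L\sqrt n$ witnesses are true, and step 3 accepts $e$ on $\mathcal E$.

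The remaining case is $2^{12}L^5(n/\delta)^{1/\kappa}<r_e\le3L\sqrt n$. It forces $\kappa>2$, and hence $\gamma>1/2$. Put $\ell=\lceil(\tau+2)/\gamma\rceil\le L$. Then

$$2^\ell\le2^{3/\gamma+1}(2n/\delta)^{1/\kappa}\le2^8(n/\delta)^{1/\kappa},$$

so Lemma 8 applies. It gives $L$ walks whose first $\ell$ steps read disjoint sets of true arcs. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So each walk is at height at least $\gamma\ell-2\ge\tau$ after $\ell$ steps with probability at least $1/2$, independently of the others. All fail with probability at most $2^{-L}\le\exp(-\Lambda)$. ∎

*Proof of Corollary 1.* There are at most $n^2/2$ false arcs. By a union bound, with probability at least $1-\delta$ none is accepted and every true arc of margin above $R$ is accepted. These arcs include all of $\mathcal K_\Phi$ for every true conclusion with $r^*>R$. Apply Lemma 1. ∎

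## C THE LOWER BOUND IN FULL

*Proof of Theorem 3.* **The graph.** Fix integers $N_1,\dots,N_k\ge2$, to be chosen below. A *slot* is a pair $(P,z)$ with $z\notin P$ and $P\cup\{z\}$ a clique. Begin with the edge $X-Y$ and the slots $(\emptyset,X)$ and $(\emptyset,Y)$, both of height $k$.

For each slot $(P,z)$ of height $j\ge1$, add $N_j$ new vertices, its *candidates*, each joined to $P\cup\{z\}$. Each candidate $d$ creates two slots of height $j-1$:

$$(P,d)\qquad\text{and}\qquad(P\cup\{d\},z).$$

The number $n_j$ of vertices generated from a slot of height $j$ satisfies $n_j=N_j(1+2n_{j-1})$. Hence $n_j+1\le2N_j(n_{j-1}+1)$, and the graph has at most $2\prod_j(2N_j)$ vertices.

Give each candidate the parents $P\cup\{z\}$. Call the result $D_X$ if $X\to Y$ and $D_Y$ if $Y\to X$. All parent sets are cliques, so both are DAGs whose CPDAG is the undirected graph.

**The families.** Select one candidate of the slot $(\emptyset,X)$. Recursively select one candidate in each slot of positive height created by a selected vertex. Let $J$ be the set of edges $d-z$, where $d$ is selected in the slot $(P,z)$. Then $|J|=2^k-1$. Let $D_J$ be $D_X$ with these edges reversed, and let $\mathcal F_X$ be the family of all $D_J$. Define $\mathcal F_Y$ symmetrically.

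Each $D_J$ lies in the class. To see this, perform the reversals from the top down, and call a slot pending if it has been reached but not processed. We maintain that pending slots have distinct vertices $z$ and satisfy $\mathrm{pa}(z)=P$. The selected candidate $d$ still has parents $P\cup\{z\}$, so $z\to d$ is covered. After its reversal, $\mathrm{pa}(d)=P$ and $\mathrm{pa}(z)=P\cup\{d\}$, as the two new slots require.

**The margin.** Define the *trail* of $X$ to be $X,Y$. The trail of a candidate of $(P,z)$ is that candidate followed by the trail of $z$. By induction over the two kinds of slot, $P$ is disjoint from the trail of $z$. A candidate's older neighbours are $P\cup\{z\}$, so every trail is an induced path.

Any DAG containing $Y\to X$ directs all these trails away from $Y$. It therefore differs from $D_J$ on $J$ and on $X-Y$. The DAG $D_Y$ differs nowhere else, so the margin is exactly $2^k$.

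**The second moment.** Let $\mathbb P_0$ and $\mathbb P_J$ be the laws of the answers under $D_X$ and $D_J$. Let $\overline{\mathbb P}$ be the average of $\mathbb P_J$ when all selections are uniform and independent. For two independent selections $J,J'$, independence of the answers gives

$$1+\chi^2(\overline{\mathbb P}\,\|\,\mathbb P_0)=\mathbb E\,\rho^{|J\cap J'|},\qquad \rho=\frac{(1-p)^2}p+\frac{p^2}{1-p}=1+\frac{4\gamma^2}{1-\gamma^2}.$$

In a slot of height $j$, the two selections coincide with probability $1/N_j$. They then share one edge and continue independently in two slots. Otherwise they share nothing below that slot. Hence $\chi^2=y_k$, where

$$y_0=0,\qquad y_j=\frac{\rho(1+y_{j-1})^2-1}{N_j}.$$

We choose the $N_j$ so that $y_k\le1$ and $\prod_j(2N_j)\le2^{\beta k}$.

If $\gamma>1/10$, take $N_j=\lceil4\rho\rceil$. Then $y_j\le1$ by induction. Also $\rho=\frac1p+\frac1{1-p}-3\le\frac1p-1$, so $2N_j\le8/p=2^\beta$.

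If $\gamma\le1/10$, put $\sigma=5\gamma/2\le1/4$, so that $\rho\le1+\sigma^2$. Let $h=\lfloor1/(4\sigma)\rfloor\ge1/(20\gamma)$. Take $N_j=4$ when $h$ divides $j$, and $N_j=2$ otherwise. For $0\le y\le2\sigma$,

$$\frac{\rho(1+y)^2-1}2\le y+\frac{y^2}2+\frac{\sigma^2(1+y)^2}2\le y+4\sigma^2.$$

Starting from a value at most $\sigma$, $h$ such steps stay at most $2\sigma$. The extra factor 2 in the last step brings the value back to at most $\sigma$. Thus $y_k\le1$, and $\prod_j(2N_j)\le2^{2k+k/h}\le2^{\beta k}$.

Finally, multiply $N_k$ by $\lceil\varepsilon^{-2}\rceil$. This changes the size bound by a constant factor and makes $y_k\le\varepsilon^2$. So $\overline{\mathbb P}$ is within total variation distance $\varepsilon/2$ of $\mathbb P_0$, and the same holds on the side of $Y$.

The laws under $D_X$ and $D_Y$ differ in one answer and are at distance $\gamma$. The two mixtures are therefore at distance at most $\gamma+\varepsilon$. For any rule, the average errors on $\mathcal F_X$ and $\mathcal F_Y$ sum to at least $1-\gamma-\varepsilon=2p-\varepsilon$.

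**Bounded cliques.** Give no candidates to slots with $|P|>\omega-2$. Cliques then have at most $\omega$ vertices, and neither the size of the graph nor $|J\cap J'|$ increases. Selected vertices correspond to binary words of length below $k$ that use the second kind of slot at most $\omega-2$ times. Hence $|J|+1=\sum_{i<\omega}\binom ki$. ∎

*Proof of Theorem 1.* For the upper bounds, pass a conclusion when Algorithm 1 accepts all of $\mathcal K_\Phi$. A false conclusion has a fixed false arc, to which Theorem 2(a) applies. In a true conclusion with $r^*>R$, every arc has margin above $R$, and Theorem 2(b) applies. For fixed $p$ and $\delta$, we have $L=O(\log^3n)$ and $\ell_0=O(\log n)$.

For the lower bounds, apply Theorem 3 with $\varepsilon<p-\delta$ and the largest $k$ such that $C2^{\beta k}\le n$. The empty set is valid for $(X,Y)$ exactly when $X\to Y$. A test as in Definition 2 with $R<2^k$ would guess this direction with error at most $\delta$ on both families, which is impossible. So $R^*(n)\ge2^k=\Omega(n^{1/\beta})$. In the same way, $R^*_\omega(n)\ge\binom k{\omega-1}=\Omega(\log^{\omega-1}n)$. ∎

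## D REPAIR, POSTERIOR AND SURVIVAL

The *cost* of an orientation is the number of answers it contradicts, and its *weight* is $\lambda^{\rm cost}$. The posterior is proportional to the weight. Conditional on consistency, the answers form the DAG $D$ with probability proportional to $\lambda^{|\mathcal K_D\setminus\mathcal K_{D^*}|}$. Survival is therefore the posterior probability of validity for the error-free answers.

*Proof of Theorem 4.* Let $N=\lceil4p^{-7}\rceil$. Form a tree from an edge $s-m$ and $N$ paths of four edges starting at $m$, called legs. A *block* is this tree together with a vertex $y$ adjacent to all of it. Call $s$ the entry and $y$ the exit.

Take $2k$ blocks and identify the exit of each with the entry of the next, with one exception. The exit $X$ of block $k$ is joined by an edge to the entry $Y$ of block $k+1$. This graph is chordal, with $\omega=3$, degree $O(N)$ and $n=\Theta(kN)$.

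Call an orientation of a block *forward* if its source is $s$ and *backward* if its source is $y$. There are two forward orientations. Both direct the tree away from $s$ and direct $y$ to the leg vertices other than $m$, and they differ on $m-y$. A backward orientation directs $y$ to everything and directs the tree away from an arbitrary root.

A DAG of the class has a unique source. If that source is in block $j$, all earlier blocks are backward and all later ones are forward, and these orientations can be chosen independently.

Let $D^*$ use the same forward orientation in every block, with $X\to Y$. The set $Z=\emptyset$ is valid exactly when $X\to Y$, that is, when the source is in a block $j\le k$. The entries and exits form an induced path, so $r^*\ge k+1$.

(a) Let $f_i$ and $g_i$ be the least forward and backward costs in block $i$. The backward orientation rooted at $s$ differs from a forward one on at most two edges, so $f_i-g_i\ge-2$. The one rooted at the tip of a leg differs from a forward one on that leg and on at most three other edges. So $f_i-g_i\ge1$ if all four answers on some leg are wrong. That event has probability $1-(1-p^4)^N\ge0.9$, independently across blocks.

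The cost of a DAG with source in block $j\le k$ exceeds that of the best entirely backward DAG by at least

$$\sum_{i>j}(f_i-g_i)-g_j-1.$$

The sum has at least $k$ independent bounded terms, each of mean at least $0.7$, and $g_j=O(N)$. By Hoeffding's inequality and a union bound, the expression is positive for all $j\le k$ with probability $1-\exp(-\Omega(k))$.

(b) For any answers, the forward orientations of block $i$ have total weight at most $2\lambda^{f_i}$. The backward ones have total weight at least $N\lambda^{f_i+7}\ge4\lambda^{f_i}$. So the DAGs with source in block $j\le k$ weigh at most $C_p2^{-(2k-j)}$ times as much as the entirely backward DAGs. Here the constant $C_p$ accounts for block $j$ and the edge $X-Y$. Summing over $j\le k$ gives at most $2C_p2^{-k}$.

(c) This is (b) for the error-free answers. ∎

*Proof of Proposition 2.* We use a Peierls argument. Split the edges on which $D\in[\widehat{\mathcal C}]$ differs from $D^*$ into connected pieces. Reversing any collection of these pieces in $D^*$ gives a member of the class. Indeed, every parent set and every triangle is then as in $D$ or as in $D^*$, and an oriented chordal graph with a directed cycle has a directed triangle.

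It follows that a piece containing an arc of $\mathcal K_\Phi$ has at least $r^*$ edges. Undoing a given piece $J$ is injective and divides the probability by $\lambda^{|J|}$, so $J$ occurs as a piece with probability at most $\lambda^{|J|}$.

In a graph of maximum degree $d$, at most $(3d)^s$ connected sets of $s$ vertices contain a given vertex (Borgs et al., 2013). Applied to the line graph, this gives at most $(6\Delta)^s$ possible pieces of size $s$ through a given edge. Sum over $s\ge r^*$ and over the at most $n^2/2$ arcs of $\mathcal K_\Phi$. ∎

## E CONFIRMATION

*Proof of Theorem 5.* (a) For $e\in\mathcal K_\Phi$ write $r_e=r_e(G_0)\ge r$. Let $B_e$ consist of the witnesses counted in (2) and both arcs of each triangle counted there. Then $|B_e|\le2r_e$. The test passes if, for every $e\in\mathcal K_\Phi$, the answers contradict fewer than $p|B_e|+\gamma r_e/2$ arcs of $B_e$.

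If $D^*\in[G_0]$, this count has mean $p|B_e|$. If $e$ is false, at least $r_e$ arcs of $B_e$ are false by Proposition 1 and acyclicity, so the mean is at least $p|B_e|+\gamma r_e$.

A Bernoulli variable $V$ of mean $p$ or $1-p$ satisfies

$$\ln\mathbb E\exp\big(\theta(V-\mathbb EV)\big)\le\frac{\gamma\theta^2}{4\ln(1/\lambda)}$$

for all real $\theta$ (Kearns & Saul, 1998; Berend & Kontorovich, 2013). A deviation of $\gamma r_e/2$ in a given direction therefore has probability at most

$$\exp\Big(-\frac{(\gamma r_e/2)^2\ln(1/\lambda)}{\gamma|B_e|}\Big)\le2^{-\kappa r_e/8}.$$

If the conclusion is false, apply this to one false arc. If $D^*\in[G_0]$, take a union bound over $\mathcal K_\Phi$.

(b) Take $D\in[G_0]$, and take $D'\notin[\Phi]$ contradicting exactly $r$ arcs of $\mathcal K_{G_0}$. The two laws of the observed answers differ in $r$ coordinates, so their divergence is $\kappa r$ bits. For two laws at divergence $K$ bits, the two error probabilities of any test sum to at least $2^{-K-1}$ (Bretagnolle & Huber, 1979). ∎
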